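# Can a Trained Two-Layer Network Be Less Robust Than Its Teacher?

Claude

*Autonomous unpublished manuscript*

## Abstract

The square loss does not control input gradients, so a network fitted to a robust teacher could be far more sensitive than that teacher. We show that, on average over time, this cannot happen to a wide two-layer network trained with normalized hidden weights on isotropic data. The reason is an exact identity, valid at every width, dimension and training horizon. It says that the Dirichlet energies of the student and of the residual, plus the entropy lost by the weights, add up to the energy of the teacher plus twice that of the initialization. The teacher and the activation are essentially arbitrary, and training need not succeed. We extend the resulting bound to online SGD with label noise and to networks in which all parameters are trained. Two counterexamples show that the student can be less robust than its teacher by an arbitrary factor if either the normalization or the time average is removed.

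## 1 Introduction

Neural networks can be very sensitive to small changes of their input (Szegedy et al., 2013). Some of this sensitivity is present at initialization, and some is inherited from the function being learned. Dohmatob and Bietti (2022) study these two sources for two-layer networks with infinite data and a quadratic teacher $f_\star$. They measure sensitivity by the Dirichlet energy $\mathfrak S(f)^2=\mathbb E|\nabla f(x)|^2$. For the network trained by SGD, they find that the student's energy is at most the teacher's, and that the normalized test error and the normalized energy sum to one.

That result uses a quadratic activation. The student is then a centered quadratic, whose energy is twice its squared $L^2$ norm, so the tradeoff is an instance of Pythagoras' theorem. For other activations and teachers there is no such link, and the trained network is not known explicitly. We therefore ask: *is training itself a third source of sensitivity?*

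**Main contributions.** Let $f_t$ follow the gradient flow of the population loss, with hidden weights on the unit sphere and spherical inputs. We prove that

$$
\frac1T\int_0^T\mathbb E\big[\mathfrak S(f_t)^2+\mathfrak S(f_t-f_\star)^2\big]\,dt\ \le\ \mathfrak S(f_\star)^2+2\,\mathbb E\,\mathfrak S(f_0)^2\qquad\text{for all }T>0.
$$

The gap between the two sides is exactly a multiple of the relative entropy of the trained weights with respect to the initial ones (Theorem 1). The statement is non-asymptotic, and it covers lazy and feature-learning scalings alike.

With explicit error terms, the bound extends to Gaussian inputs, to online SGD (Theorem 2), and to trained output weights, gains and biases (Theorem 3). This gives a version of the tradeoff of Dohmatob and Bietti for non-quadratic activations (Corollary 1).

The two main qualifications are necessary. Without normalization, a wide ReLU network overshoots the energy of an affine teacher by an arbitrary factor (Theorem 4). With normalization, it can still do so at particular times, for a suitable polynomial activation and teacher (Theorem 5).

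## 2 Related work

Dohmatob and Bietti (2022) build on the explicit solutions of Ghorbani et al. (2019). Their treatment of general activations keeps the hidden layer frozen. They also state an additive initialization term for the lazy neural tangent model. We do not use that formula: with a quadratic activation the initial network lies in the tangent space, so it does not affect the exact minimizer of the linearized problem.

Much of the theory of robustness consists of lower bounds on sensitivity. These concern the interpolation of noisy labels (Bubeck and Sellke, 2021; Dohmatob, 2021; Shmalo, 2026), margin maximization (Vardi et al., 2022; Frei et al., 2023), and lazy training (Wang et al., 2022).

Among upper bounds, Melamed et al. (2023) control the gradient in directions orthogonal to the data. Ma and Ying (2021) and Dherin et al. (2022) bound input gradients by parameter gradients and weight norms. Chizat et al. (2026) obtain time-uniform Sobolev bounds for infinite-width ReLU networks started close to a smooth teacher, with dimension-dependent constants. Glasgow et al. (2025) compare the spherical flow studied here with its mean-field limit, under stability assumptions. We know of no earlier bound of the student's energy by the teacher's that holds for general teachers along finite-width training from random initialization.

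Our method has clear precedents. Duvenaud et al. (2016) track the entropy of gradient descent through the Hessian of the loss. Banerjee et al. (2024) differentiate the relative entropy of the joint law of finitely many particles, and so obtain time-averaged bounds for Stein variational gradient descent. Our argument follows the same pattern. It is also related to the flow interchange technique of Matthes et al. (2009). Tsipory et al. (2026) use a second-law argument to control the loss of Langevin training. The new point here is that, for a two-layer network, the rate of entropy loss is a balance of Dirichlet energies in the *input*.

## 3 Preliminaries

### 3.1 Notations

Let $d\ge2$. The input $x$ is either *Gaussian*, with law $N(0,I_d)$, or *spherical*, meaning uniform on the sphere of radius $\sqrt d$. In the spherical case, input gradients are tangential. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the input law. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The variable $G$ is a standard Gaussian scalar, and $h_k$ is the $k$th orthonormal Hermite polynomial.

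### 3.2 Teacher and student

The teacher is a function $f_\star$, and the student is

$$
f(x)=\sum_{j=1}^m z_j\,\sigma(w_j\cdot x),\qquad W=(w_1,\dots,w_m)\in(\mathbb S^{d-1})^m. \tag{1}
$$

The following condition is assumed throughout. It allows ReLU, polynomials and all Lipschitz teachers.

**Condition 1.** The functions $\sigma$ and $f_\star$ are locally Lipschitz, with derivatives of at most polynomial growth.

The residual is $r=f-f_\star$ and the loss is $\mathcal L=\frac12\|r\|^2$. The $w_j$ start independent and uniform, and follow the Riemannian gradient flow

$$
\dot w_j=-m\,\nabla_{w_j}\mathcal L. \tag{2}
$$

The factor $m$ only fixes the unit of time. Equation (2) is the ordinary gradient flow under weight normalization $w_j=v_j/|v_j|$ (Salimans and Kingma, 2016), started at $|v_j|=1$. We write $\mathrm{Av}_T\,X_t=\frac1T\int_0^T\mathbb E X_t\,dt$, where the expectation is over the initialization.

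### 3.3 Metrics for test error and robustness

Let $\mathfrak S(f,g)=\mathbb E[\nabla f\cdot\nabla g]$ and $\mathfrak S(f)^2=\mathfrak S(f,f)$. Smaller energy means a more robust function. As in Dohmatob and Bietti (2022), the normalized metrics are

$$
\tilde\varepsilon_{\rm test}(f)=\|r\|^2/\|f_\star\|^2,\qquad \tilde\varepsilon_{\rm rob}(f)=\mathfrak S(f)^2/\mathfrak S(f_\star)^2.
$$

By polarization,

$$
2\,\mathfrak S(f,r)=\mathfrak S(f)^2+\mathfrak S(r)^2-\mathfrak S(f_\star)^2. \tag{3}
$$

We also need the angular form

$$
\mathcal E(f,g)=\tfrac1d\,\mathbb E\big[|x|^2\,\nabla f\cdot\nabla g-(x\cdot\nabla f)(x\cdot\nabla g)\big].
$$

For spherical inputs it equals $\mathfrak S(f,g)$. The next formula links it to the Laplace–Beltrami operator $\Delta_W$ of $(\mathbb S^{d-1})^m$.

**Lemma 1.** *Let $f=\sum_j\phi_j$ with $\phi_j(x)=\sigma_j(w_j\cdot x)$, where each $\sigma_j$ satisfies Condition 1. Then $\mathcal L$ is $C^2$ in $W$, and*

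$$
\Delta_W\mathcal L=d\,\big[\Sigma-\mathcal E(f,r)\big],\qquad \Sigma:=\sum_j\mathcal E(\phi_j,\phi_j).
$$

*The number $\Sigma$ does not depend on $W$.*

Our Gaussian results share one form. We say that training *has excess at most $\delta$* on $[0,T]$ if

$$
\mathrm{Av}_T\,\mathfrak S(f_t)^2+\Big(\sqrt{\mathrm{Av}_T\,\mathfrak S(r_t)^2}-\sqrt\delta\Big)_+^2\ \le\ \mathfrak S(f_\star)^2+\delta. \tag{4}
$$

In particular, the student's average energy is then at most the teacher's plus $\delta$.

## 4 Results for training the hidden layer

### 4.1 Gradient flow

**Theorem 1.** *Fix any $m\ge1$, $z\in\mathbb R^m$ and $T>0$. Let $P_t$ be the law of $W$ at time $t$ under (2).*

*(A) For spherical inputs,*

$$
\mathrm{Av}_T\big[\mathfrak S(f_t)^2+\mathfrak S(r_t)^2\big]+\frac{2\,\mathrm{KL}(P_T\|P_0)}{mdT}=\mathfrak S(f_\star)^2+2\,\mathbb E\,\mathfrak S(f_0)^2. \tag{5}
$$

*Moreover, the probability that $\frac1T\int_0^T[\mathfrak S(f_t)^2+\mathfrak S(r_t)^2]\,dt$ exceeds the right side of (5) by $u>0$ is at most $e^{-mdTu/2}$.*

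*(B) For Gaussian inputs, training has excess at most*

$$
\delta=2\,\mathbb E\,\mathfrak S(f_0)^2+\frac{|z|_1^2}{d}\,\mathbb E\big[(2+G^2)\sigma'(G)^2\big].
$$

The mechanism is as follows. By Lemma 1, the flow expands volume in weight space wherever the student is too rough. The total volume is fixed, so such expansion cannot be typical.

In the mean-field scaling $|z_j|\le1/m$, part (B) gives $\delta=O(1/m+1/d)$. In the lazy scaling $|z_j|=m^{-1/2}$, it gives $\delta=O(1+m/d)$. Both bounds are uniform in $T$ and in the teacher.

**The end of training.** By the tail bound in (A) and the Borel–Cantelli lemma, the time average can be dropped at a limit of the flow. Almost surely, if the weights converge, then

$$
\mathfrak S(f_\infty)^2+\mathfrak S(r_\infty)^2\le\mathfrak S(f_\star)^2+2\,\mathbb E\,\mathfrak S(f_0)^2.
$$

**Learning values forces learning gradients.** Let the inputs be spherical and let $f_\star$ be $C^2$, with spherical Laplacian $\Delta f_\star$. Integration by parts gives $\mathfrak S(r)^2=\mathfrak S(f,r)+\langle\Delta f_\star,r\rangle$. Hence (3) and (5) imply

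$$
\mathrm{Av}_T\,\mathfrak S(r_t)^2\le\mathbb E\,\mathfrak S(f_0)^2+\|\Delta f_\star\|\,\big(\mathrm{Av}_T\|r_t\|^2\big)^{1/2}.
$$

Unlike an interpolation inequality, this involves no higher derivative of the student.

### 4.2 Online SGD

At each step we draw a fresh sample $(x,y)$ with $\mathbb E[y\mid x]=f_\star(x)$. Let $p_j$ be the Riemannian gradient of $\frac12(f(x)-y)^2$ in $w_j$. We replace $w_j$ by $(w_j-\eta p_j)/|w_j-\eta p_j|$.

**Theorem 2.** *Let the inputs be spherical, and let $\sigma\in C^2$ with $|\sigma|,|\sigma'|,|\sigma''|\le1$. Suppose that $|z_j|\le R/m$ and $|y|\le R$. Take $\eta=\gamma m/d$ with $0<\gamma\le1/(10R^2)$. Then, for every number of steps $N$,*

$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\big[\mathfrak S(f_n)^2+\mathfrak S(r_n)^2\big]\le\mathfrak S(f_\star)^2+2\,\mathbb E\,\mathfrak S(f_0)^2+54\,\gamma R^4.
$$

## 5 Results for fully-trained networks

We now train further scalar parameters $\theta$ by $\dot\theta=-m\,\partial_\theta\mathcal L$, together with (2). They are initialized independently of $W$. Inputs are Gaussian.

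**Theorem 3.** *(A) Let $f=\frac1m\sum_ja_j\sigma(w_j\cdot x)$, with $|\sigma'|\le1$ and $\mathbb E\,\sigma(G)^2\le1$. Let the $a_j(0)$ be iid, with second moment $\alpha^2$ and differential entropy $\frac12\log(2\pi e\nu^2)$, where $\nu>0$. Put $V=\alpha^2+T\|f_\star\|^2/2$. Then training has excess at most*

$$
\delta=\Big(\frac2m+\frac3d\Big)V+\frac2{md}+\frac1{dT}\log\frac V{\nu^2}.
$$

*(B) Let $f=\frac1m\sum_ja_j\sigma(g_j\,w_j\cdot x+b_j)$, with $\sigma$ as in Theorem 2 and $\|f_\star\|\le1$. Let all $a_j,g_j,b_j$ start independent and uniform on $[-1,1]$. Then training has excess at most*

$$
\delta=\frac{4(1+2T)^3}{m}+\frac{52(1+2T)^2}{d}.
$$

The model in (B) parametrizes every two-layer network of width $m$ with activation $\sigma$. Its excess vanishes over horizons that grow polynomially in $\min(m,d)$.

**The scale of initialization.** For $a_j(0)\sim N(0,\alpha^2)$ we have $\nu=\alpha$. With $T$ and $\|f_\star\|$ fixed and $m,d\to\infty$, the excess in (A) vanishes throughout the range

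$$
e^{-o(d)}\le\alpha\ll\sqrt{\min(m,d)}.
$$

When $m\asymp d$, the upper end is the lazy scale, at which $f_0$ itself has energy of order one.

**Tradeoff between approximation and robustness.** Write $A_t=\frac1m\sum_ja_j(t)^2$.

**Corollary 1.** *In Theorem 3(A), let $a_j(0)\sim N(0,1)$ and fix $k\ge1$. Let $f_\star$ be a combination of Hermite polynomials of total degree $k$, with $\|f_\star\|=1$. Suppose that the Hermite coefficients of $\sigma$ of order below $k$ vanish. If $m,d\to\infty$ and $1\le T=o(\min(m,d))$, then*

$$
1-\frac{\mathbb EA_T-1}{T}\ \le\ \mathrm{Av}_T\big[\tilde\varepsilon_{\rm test}(f_t)+\tilde\varepsilon_{\rm rob}(f_t)\big]\ \le\ 1+o(1).
$$

The case $k=2$ covers the quadratic teachers of Dohmatob and Bietti, with any centered even activation satisfying the bounds of Theorem 3(A). Their identity thus holds on average whenever $\mathbb EA_T=o(T)$, whether or not training finds a global minimum.

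## 6 Regimes in which the student is less robust

In this section inputs are Gaussian, and $m,d\to\infty$ with $m/d\to\rho\in(0,\infty)$.

### 6.1 Training without normalization

**Theorem 4.** *Let $f=\frac1m\sum_j(v_j\cdot x)_+$, with $v_j(0)\sim N(0,I_d/d)$ independent. Train by the Euclidean flow $\dot v_j=-m\nabla_{v_j}\mathcal L$. Fix $C\ge1$ and let $f_\star=\sqrt{2\pi}\,C+x_1$, so that $\mathfrak S(f_\star)=1$. Then, uniformly in $t\in[0,1]$,*

$$
\mathfrak S(f_t)\ge\frac t{14}\log(1+Ct)-o_{\mathbb P}(1).
$$

The average energy on $[0,1]$ is therefore at least of order $\log^2C$.

Now write $v_j=a_jw_j$ and train $(a_j,w_j)$ instead. The law of $|v_j(0)|$ has density $O(\sqrt d)$, so $1/\nu^2=O(d)$. Theorem 3(A) then gives average energy at most $1+o(1)$. The two runs have the same teacher and the same initial function, and differ only in the parametrization.

### 6.2 Stopping at a prescribed time

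**Theorem 5.** *For every $M$ there are a polynomial activation, a cubic teacher $f_\star(x_1,x_2)$ with $\mathfrak S(f_\star)^2\le53$, and a time $t$, all independent of $m$ and $d$, with the following property. If half the $z_j$ equal $1/m$ and the others equal $-1/m$, then under (2),*

$$
\mathbb P\big(\mathfrak S(f_t)^2\ge M\big)\to1.
$$

By Theorem 1(B), the same run has average energy at most $53+o(1)$ on every interval $[0,T]$. In the construction, the neurons first concentrate for a long time near a saddle point, which makes the relative entropy large. They then leave the saddle as two tight clusters, and briefly behave like a rough network of width two.

## 7 Concluding remarks

On average over time, normalized gradient training creates essentially no sensitivity beyond that of the teacher and the initialization. This conclusion needs no description of the trained network. It does rely on rotation-invariant inputs and on a single hidden layer. It also concerns the mean square gradient, so it does not bound the Lipschitz constant. Whether a similar law holds for deeper networks remains open.

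# Appendix

## A Technical proofs

### A.1 Proof of Lemma 1: Laplacian of the loss

For $Q\in SO(d)$, let $\pi(Q)\phi=\phi(Q^\top\cdot)$. This is a strongly continuous unitary representation on $L^2$. Let $\phi,\psi$ be locally Lipschitz with polynomially growing gradients, and let $X$ be skew-symmetric. By Rademacher's theorem and dominated convergence, the map $t\mapsto\pi(e^{tX})\phi$ has $L^2$ derivative $D_X\phi=-(Xx)\cdot\nabla\phi$ at $t=0$.

Put $c(Q)=\langle\pi(Q)\phi,\psi\rangle$. Its derivative along $Qe^{tX}$ is $\langle\pi(Q)D_X\phi,\psi\rangle$. By unitarity, the derivative of this expression along $e^{sY}Q$ is $-\langle\pi(Q)D_X\phi,D_Y\psi\rangle$. All these derivatives are continuous, so $c$ is $C^2$, and

$$
\frac{d^2}{dt^2}c(e^{tX})\Big|_{t=0}=-\langle D_X\phi,D_X\psi\rangle.
$$

Take $\phi=\phi_j$, so that $\pi(Q)$ replaces $w_j$ by $Qw_j$. Sum over $X=e_ae_b^\top-e_be_a^\top$ with $a<b$. The left side becomes the spherical Laplacian in $w_j$. The Binet–Cauchy identity evaluates the right side, and gives

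$$
\Delta_{w_j}\langle\phi_j,\psi\rangle=-d\,\mathcal E(\phi_j,\psi). \tag{6}
$$

Locally, write $w_j=Q_je_1$ with $Q_j$ smooth in $w_j$. Then $\langle\phi_j,f_\star\rangle$ and $\langle\phi_j,\phi_l\rangle$ are functions of the form $c$, evaluated at $Q_j$ and $Q_l^\top Q_j$. Thus $\mathcal L$ is $C^2$.

By rotation invariance, $\|\phi_j\|$ and $\mathcal E(\phi_j,\phi_j)$ do not depend on $w_j$. Hence $\Delta_{w_j}\mathcal L=-d\,\mathcal E(\phi_j,r-\phi_j)$. Summing over $j$ proves the lemma. ∎

### A.2 From angular to Gaussian energy

**Lemma 2.** *Let the inputs be Gaussian. For $f$ as in Lemma 1, put*

$$
\epsilon(f)=d^{-1/2}\sum_j\big(\mathbb E[(2+G^2)\sigma_j'(G)^2]\big)^{1/2}.
$$

*If $\mathrm{Av}_T\,\mathcal E(f_t,r_t)\le\beta$ and $\mathrm{Av}_T\,\epsilon(f_t)^2\le\bar\epsilon^{\,2}$, with $\beta,\bar\epsilon\ge0$, then training has excess at most $2\beta+\bar\epsilon^{\,2}$.*

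*Proof.* Write $x=sw_j+y$ with $y\perp w_j$. Then

$$
\mathcal E(\phi_j,r)-\mathfrak S(\phi_j,r)=\mathbb E\Big[\sigma_j'(s)\Big(\big(\tfrac{|y|^2}d-1\big)w_j-\tfrac sd\,y\Big)\cdot\nabla r\Big].
$$

Given $s$, the vector in large parentheses has mean square $[2d-1+(d-1)s^2]/d^2\le(2+s^2)/d$. By Cauchy–Schwarz, $|\mathcal E(f,r)-\mathfrak S(f,r)|\le\epsilon(f)\,\mathfrak S(r)$.

Let $Y=(\mathrm{Av}_T\,\mathfrak S(r_t)^2)^{1/2}$. Averaging (3) gives

$$
\mathrm{Av}_T\,\mathfrak S(f_t)^2+Y^2\le\mathfrak S(f_\star)^2+2\beta+2\bar\epsilon Y.
$$

Completing the square proves (4) for every $\delta\ge2\beta+\bar\epsilon^{\,2}$, because then $\bar\epsilon\le\sqrt\delta$. ∎

### A.3 Reduction to finitely many order parameters

The following argument serves for Theorems 4 and 5. Let $\xi_j$ be the initial weights. By standard concentration and a union bound, when $m/d\to\rho$,

$$
\max_j\big||\xi_j|-1\big|+\max_{j\ne l}|\xi_j\cdot\xi_l|+\max_{j,\ i\le2}|\xi_j\cdot e_i|=o_{\mathbb P}(1).
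$$

Consequently, the average of the $\xi_j$ over any set of at least $m/2$ indices has norm $o_{\mathbb P}(1)$.

We substitute the ansatz $\tilde v_j(t)=s(t)+b(t)\xi_j$ into the training equations. Here $s\in\mathrm{span}(e_1,e_2)$, and $(s,b)$ depends only on the sign of the neuron's output weight. In the interaction sums, the term $l=j$ is $O(1/m)$. The other scalar coefficients are uniformly within $o_{\mathbb P}(1)$ of their values for exactly orthonormal $e_1,e_2,\xi_1,\dots,\xi_m$. Averages of the $\xi_l$ are $o_{\mathbb P}(1)$.

Dropping these errors leaves an ODE for $(s,b)$. When it holds, $\tilde v$ solves the training equations up to $o_{\mathbb P}(1)$ in the norm $\max_j|\cdot|$.

Both vector fields below are Lipschitz in this norm on each set $\{\frac12\le|v_j|\le R\text{ for all }j\}$, with constants independent of $m$ and $d$. In both cases $1-o_{\mathbb P}(1)\le|\tilde v_j|\le O(1)$ with high probability. Grönwall's inequality therefore gives $\max_j|v_j-\tilde v_j|=o_{\mathbb P}(1)$, uniformly on the bounded time intervals considered.

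## B Proofs of main results

### B.1 Proof of Theorem 1: gradient flow

By Lemma 1, the time-$T$ map of (2) is a $C^1$ diffeomorphism of $(\mathbb S^{d-1})^m$. Liouville's formula gives its Jacobian $J_T$:

$$
\log J_T=-m\int_0^T\Delta_W\mathcal L\,dt=md\int_0^T\big[\mathcal E(f_t,r_t)-\Sigma\big]\,dt. \tag{7}
$$

By change of variables, $\mathbb EJ_T=1$, and the density $dP_T/dP_0$ at $W_T$ equals $1/J_T$. Hence $\mathrm{KL}(P_T\|P_0)=-\mathbb E\log J_T$. For both input laws, this gives

$$
\mathrm{Av}_T\,\mathcal E(f_t,r_t)=\Sigma-\frac{\mathrm{KL}(P_T\|P_0)}{mdT}. \tag{8}
$$

*(A)* Integrating (6) over $w_j$ shows that $\mathbb E\,\mathcal E(\phi_j,\phi_l)=0$ at initialization for $j\ne l$. So $\Sigma=\mathbb E\,\mathfrak S(f_0)^2$, and (5) follows from (3) and (8). By (7), the event in the tail bound is contained in $\{\log J_T\ge mdTu/2\}$. Markov's inequality gives the claim.

*(B)* Let $\mu=\mathbb E\,\sigma'(G)^2$. A direct computation gives $\Sigma=(1-1/d)|z|^2\mu$.

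The vector $\mathbb E_w[\sigma'(w\cdot x)w]$ is parallel to $x$. By Cauchy–Schwarz, its mean square $\mu'$ over $x$ is at most $\mu/d$. Independence of the neurons yields

$$
\mathbb E\,\mathfrak S(f_0)^2=|z|^2(\mu-\mu')+\Big(\sum_jz_j\Big)^2\mu'\ \ge\ \Sigma.
$$

Now apply (8) and Lemma 2 with $\beta=\mathbb E\,\mathfrak S(f_0)^2$. ∎

### B.2 Proof of Theorem 2: online SGD

Fix a sample. Let $\Phi$ be the update map, $p=(p_j)$ the gradient, and $H$ the Riemannian Hessian of the sample loss.

*Step 1: the Jacobian.* Put $v_j=w_j-\eta p_j$. Its derivative in a tangent direction $\xi$ is

$$
\xi_j-\eta(H\xi)_j+\eta(p_j\cdot\xi_j)w_j.
$$

The derivative of $v\mapsto v/|v|$ at $v_j$ annihilates $v_j$. We may therefore replace $w_j$ by $\eta p_j$ in the last term. That derivative maps $w_j^\perp$ to $v_j^\perp$ with determinant $|v_j|^{-d}$. Thus

$$
\det D\Phi=\prod_j(1+\eta^2|p_j|^2)^{-d/2}\cdot\det\big(I-\eta H+\eta^2\,\mathrm{diag}(p_jp_j^\top)\big).
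$$

*Step 2: estimates.* Let $e=f(x)-y$, $s_j=w_j\cdot x$ and $\Pi_j=I-w_jw_j^\top$. Then

$$
H=\nabla_Wf\,\nabla_Wf^\top+e\,\mathrm{diag}\Big(z_j\big[\sigma''(s_j)\Pi_jxx^\top\Pi_j-s_j\sigma'(s_j)\Pi_j\big]\Big).
$$

We have $|e|\le2R$ and $|\nabla_Wf|^2\le R^2d/m$. Each square bracket has Frobenius norm at most $2d$. It follows that

$$
\|H\|_{\rm op}\le\frac{5R^2d}m,\qquad\|H\|_F\le\frac{5R^2d}{\sqrt m},\qquad|p|^2\le\frac{4R^4d}m.
$$

In particular $\eta\|H\|_{\rm op}\le\frac12$, so $\det D\Phi>0$. We drop the positive semidefinite term and use $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$. This gives

$$
\log\det D\Phi\ge-\eta\,\mathrm{tr}H-27\,\eta^2R^4d^2/m.
$$

*Step 3: averaging.* Each update is homotopic to the identity, by letting $\eta\to0$. For fixed data, the composition of $N$ updates therefore has degree one, so its Jacobian has mean one over $W_0$. By Jensen's inequality, the expected sum of the $N$ log-determinants is at most zero.

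Since samples are fresh, $\mathbb E[\mathrm{tr}H_n\mid W_n]=\Delta_W\mathcal L(W_n)$. Hence

$$
\frac1N\sum_{n<N}\mathbb E\,\Delta_W\mathcal L(W_n)\ge-27\,\gamma R^4d.
$$

Lemma 1, (3) and $\Sigma=\mathbb E\,\mathfrak S(f_0)^2$ conclude the proof. ∎

### B.3 Proof of Theorem 3 and Corollary 1: fully-trained networks

Let $\Delta_\theta$ be the Euclidean Laplacian in the additional parameters. The loss is jointly $C^2$, by Appendix A.1 in case (A) and by dominated convergence in case (B). The bounds below rule out blow-up and make $\log J_T$ integrable. Liouville's formula now gives

$$
\mathrm{Av}_T\,\mathcal E(f_t,r_t)=\mathrm{Av}_T\Big[\Sigma_t+\frac{\Delta_\theta\mathcal L}d\Big]+\frac{\mathbb E\log J_T}{mdT}. \tag{9}
$$

*(A)* We have

$$
\dot A_t=-2\langle f_t,r_t\rangle\le\|f_\star\|^2/2, \tag{10}
$$

so $\mathbb EA_t\le V$ on $[0,T]$. Also,

$$
\Sigma_t\le A_t/m,\qquad\Delta_\theta\mathcal L\le1/m,\qquad\epsilon(f_t)^2\le3A_t/d.
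$$

Measure entropy relative to the product of Lebesgue measure in $a$ and the uniform probability in $W$. Then $\mathbb E\log J_T$ is the entropy at time $T$ minus the entropy at time $0$. Since Gaussians maximize entropy for a given second moment, the former is at most $\frac m2\log(2\pi eV)$. Thus $\mathbb E\log J_T\le\frac m2\log(V/\nu^2)$. Insert these bounds in (9) and apply Lemma 2.

*(B)* Put $\tau=1+2T$. The loss decreases, so $\|r_t\|\le2$. Hence $|\dot a_j|\le2$ and $|\dot g_j|,|\dot b_j|\le2|a_j|$. It follows that $|a_j|\le\tau$ and $|g_j|,|b_j|\le\tau^2$.

Comparing the volume of this box with that of the initial one gives $\mathbb EJ_T\le\tau^{5m}$. By Jensen's inequality, $\mathbb E\log J_T\le10mT$.

Dissipation of the loss gives $\frac1m\sum_j\int_0^T(\dot a_j^2+\dot g_j^2)\,dt\le2$. So $\frac1m\sum_ja_j^2$ and $\frac1m\sum_jg_j^2$ are both at most $(1+\sqrt{2T})^2\le2\tau$. Therefore

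$$
\Sigma_t\le\frac1{m^2}\sum_ja_j^2g_j^2\le\frac{2\tau^3}m,\qquad\epsilon(f_t)^2\le\frac3d\Big(\frac1m\sum_j|a_jg_j|\Big)^2\le\frac{12\tau^2}d.
$$

Using $\mathbb E(1+G^2)^2=6$, we also have

$$
\Delta_\theta\mathcal L\le\frac1{m^2}\sum_j(1+2a_j^2)+\frac{\sqrt6\,\|r_t\|}m\sum_j|a_j|\le10\tau.
$$

By (9) and Lemma 2, the excess is at most $4\tau^3/m+(20\tau+20+12\tau^2)/d$. This proves (B), since $\tau\ge1$.

*Corollary 1.* Here $\delta\to0$ and $\mathfrak S(f_\star)^2=k$. The Hermite expansions of $f_t$ and $r_t$ contain only degrees $k$ and higher. Hence $\mathfrak S(f_t)^2\ge k\|f_t\|^2$ and $\mathfrak S(r_t)^2\ge k\|r_t\|^2$.

The second inequality and (4) give the upper bound. The first inequality and (10) give

$$
\tilde\varepsilon_{\rm test}+\tilde\varepsilon_{\rm rob}\ge\|r_t\|^2+\|f_t\|^2=1-\dot A_t.
$$

Averaging yields the lower bound. ∎

### B.4 Proof of Theorem 4: training without normalization

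Let $\hat v_j=v_j/|v_j|$, and let $\theta_{jl}$ be the angle between $v_j$ and $v_l$. The standard Gaussian integrals for ReLU give

$$
\dot v_j=\frac{e_1}2+C\hat v_j-\frac1{2\pi m}\sum_l\big[(\pi-\theta_{jl})v_l+|v_l|\sin\theta_{jl}\,\hat v_j\big].
$$

Apply Appendix A.3 with $\tilde v_j=ae_1+b\,v_j(0)$, starting from $(a,b)=(0,1)$. Put

$$
n=\sqrt{a^2+b^2},\qquad\cos\theta=\frac{a^2}{n^2},\qquad k=\frac{\pi-\theta}{2\pi}\in\Big[\frac14,\frac12\Big],\qquad\Gamma=C-\frac{n\sin\theta}{2\pi}.
$$

The reduced equations are $\dot a=\frac12-ka+\Gamma a/n$ and $\dot b=\Gamma b/n$. They imply

$$
\frac{a(t)}{b(t)}=\int_0^t\frac{\exp(-\int_s^tk)}{2b(s)}\,ds. \tag{11}
$$

Initially $\Gamma>0$. While $\Gamma>0$ and $t\le1$, we have $1\le b\le1+Ct\le2C$. Then (11) gives $0\le a/b\le\frac12$, so $n\le1.12\,b$ and $\Gamma\ge0.64\,C$. Thus $\Gamma$ stays positive on $[0,1]$, and $\dot b\ge C/2$ there.

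Inserting $Ct/2\le b(t)\le1+Ct$ in (11) gives

$$
a(t)\ge\tfrac14e^{-1/2}\,t\log(1+Ct).
$$

Finally, $\mathfrak S(f_t)\ge|\mathbb E_x\nabla f_t|=|\frac1{2m}\sum_jv_j|=a/2+o_{\mathbb P}(1)$, and $e^{-1/2}/8>1/14$. ∎

### B.5 Proof of Theorem 5: stopping at a prescribed time

Let $\lambda=\max(20,3M)$. We will choose a large even $K\ge4$, and then a small $\zeta\in(0,1]$. Take

$$
\sigma=h_1+h_2+h_3+\sqrt{2\lambda/K}\,h_K,\qquad f_\star=5x_1+\zeta x_2+h_2(x_2)+\tfrac5{\sqrt3}\,x_1h_2(x_2).
$$

Then $\mathfrak S(f_\star)^2=52+\zeta^2$. Two neurons with overlap $u$ have inner product

$$
\kappa(u)=u+u^2+u^3+2\lambda u^K/K.
$$

A neuron whose first two coordinates are $(p,y)$ has inner product $U=5p+\zeta y+y^2+5py^2$ with the teacher.

*Step 1: reduction.* Let $c_j=mz_j\in\{\pm1\}$ and $v_j=c_jw_j$. The flow (2) reads

$$
\dot v_j=(I-v_jv_j^\top)\Big[(\nabla U)(c_jv_j)-\frac1m\sum_l\kappa'(c_jc_l\,v_j\cdot v_l)\,v_l\Big].
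$$

Apply Appendix A.3 with $\tilde v_j=s_\pm+\sqrt{q_\pm}\,v_j(0)$, where the sign is that of $c_j$, $s_\pm=(p_\pm,y_\pm)$ and $q_\pm=1-|s_\pm|^2$. The reduced system starts at $s_\pm=0$ and is

$$
\dot s_\pm=(I-s_\pm s_\pm^\top)F_\pm,
$$

$$
F_\pm=\big(5+5y_\pm^2,\ \zeta\pm2y_\pm+10p_\pm y_\pm\big)-\tfrac12\kappa'(|s_\pm|^2)s_\pm-\tfrac12\kappa'(-s_+\cdot s_-)s_\mp.
$$

Since $\dot q_\pm=-2(s_\pm\cdot F_\pm)q_\pm$, the solution $X_\zeta=(s_+,s_-)$ stays in a product of unit discs. The Hermite components of degree $K$ alone contribute $E_K+o_{\mathbb P}(1)$ to $\mathfrak S(f_t)^2$, where

$$
E_K=\tfrac\lambda2\big[|s_+|^{2K}+|s_-|^{2K}-2(s_+\cdot s_-)^K\big].
$$

It suffices to find $K$, $\zeta$ and a finite time at which $E_K>\lambda/3$.

*Step 2: approach to a saddle.* For $\zeta=0$ we have $s_\pm=(p,0)$, with $\dot p=(1-p^2)(5-p-3p^5)$. So $X_0(t)\to S:=(e_1,e_1)$.

Let $Y$ and $Z$ be the derivatives of $y_++y_-$ and $y_+-y_-$ with respect to $\zeta$, at $\zeta=0$. They start at zero and solve

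$$
\dot Y=\beta_1(t)Y+2Z+2,\qquad\dot Z=2Y+\beta_2(t)Z.
$$

With $\beta_0=10p-p(5-p-3p^5)$, the coefficients are

$$
\beta_1=\beta_0-1-3p^4\to5,\qquad\beta_2=\beta_0-2p^2-2\lambda p^{2K-2}\to7-2\lambda.
$$

The off-diagonal coefficients and the forcing are positive, so $Y,Z\ge0$. Since eventually $\dot Y\ge2$, we get $Y\to\infty$.

The linearization $\Lambda$ at $S$ has the eigenvalue $-2$ twice, from the equations for $q_\pm$. Its other eigenvalues are those of $\begin{pmatrix}5&2\\2&7-2\lambda\end{pmatrix}$, whose determinant is negative. Hence $S$ is hyperbolic.

*Step 3: escape.* Take a small closed ball $\mathcal N$ around $S$, and a time $t_1$ after which $X_0$ stays in its interior. We claim that, for every small $\zeta>0$, the orbit $X_\zeta$ reaches $\partial\mathcal N$ after $t_1$.

Suppose not. Then along a sequence $\zeta\to0$, the difference $D=X_\zeta-X_0$ is bounded on $[t_1,\infty)$ and solves

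$$
\dot D=\Lambda D+e,\qquad|e|\le\eta|D|+O(\zeta).
$$

Here $\eta$ is as small as we like if $\mathcal N$ is small. Integrate the stable part forward from $t_1$ and the unstable part backward from infinity. This gives $\sup|D|\le C_\Lambda(|D(t_1)|+\sup|e|)$. As $D(t_1)=O(\zeta)$, we obtain $\sup|D|=O(\zeta)$. This contradicts $Y\to\infty$, and proves the claim.

By continuous dependence, the first such exit time $t_\zeta$ tends to infinity as $\zeta\to0$. A subsequence of $X_\zeta(t_\zeta+\cdot)$ converges locally uniformly to an orbit $\bar X$ of the system with $\zeta=0$. This orbit lies in $\mathcal N$ for $t\le0$, and $\bar X(0)\in\partial\mathcal N$.

By the unstable manifold theorem, $\bar X(t)\to S$ as $t\to-\infty$. In $\mathcal N$ we have $\dot q_\pm\le-q_\pm$. Since $0\le q_\pm\le1$ for all negative times, $q_\pm\equiv0$ along $\bar X$.

*Step 4: the two clusters separate.* Along $\bar X$, write $s_\pm=(\cos\varphi_\pm,\sin\varphi_\pm)$ and $u=\varphi_+-\varphi_-$, with both angles tending to $0$ as $t\to-\infty$. The motion is gradient ascent of

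$$
\Psi=U_+(\varphi_+)+U_-(\varphi_-)+\tfrac12\kappa(-\cos u),\qquad U_\pm(\varphi)=5\cos\varphi\,(1+\sin^2\varphi)\pm\sin^2\varphi.
$$

Explicitly, $\dot\varphi_\pm=U_\pm'(\varphi_\pm)\mp\chi(u)$, where

$$
U_\pm'(\varphi)=\sin\varphi\,(15\cos^2\varphi-10\pm2\cos\varphi),\qquad\chi(u)=-\tfrac12\kappa'(-\cos u)\sin u.
$$

For $|u|\le K^{-1/2}$ we have $\cos^{K-1}u\ge\frac12$. In this range $\chi(u)$ has the sign of $u$, and

$$
8|u|\le(\lambda/2-1)|\sin u|\le|\chi(u)|\le\lambda|u|.
$$

In particular, $\kappa(-\cos u)\le\kappa(-1)$ there.

Suppose that $|u|<K^{-1/2}$ for all time. Then $\bar X$ accumulates at a critical point with $\Psi>\Psi(S)$ and $|u|\le K^{-1/2}$. At this point, $|U_\pm'(\varphi_\pm)|=|\chi(u)|\le\lambda/\sqrt K$.

The only common zeros of $U_+'$ and $U_-'$ are $0$ and $\pi$. Fix $K$ so large that, by compactness, both angles must lie within $0.1$ of the same one of these zeros, modulo $2\pi$.

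- Near $\pi$, we have $U_++U_-<10=U_+(0)+U_-(0)$. So $\Psi<\Psi(S)$, a contradiction.
- Near $0$, each $U_\pm'(\varphi)$ has the sign of $\varphi$ and size at most $7|\varphi|$. Since $U_+'(\varphi_+)+U_-'(\varphi_-)=0$, we have $\varphi_+\varphi_-\le0$, and hence $|\varphi_\pm|\le|u|$. Then $8|u|\le|\chi(u)|\le7|u|$. So the critical point is $S$, again a contradiction.

Thus $|u|=K^{-1/2}$ at some time. At that time,

$$
E_K=\lambda(1-\cos^Ku)\ge\lambda(1-e^{-1/2})>\lambda/3.
$$

By the convergence in Step 3, the same strict inequality holds at a finite time on $X_\zeta$, for some small $\zeta>0$. ∎
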